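\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ma}[1]{\mathsf{#1}}
\newcommand{\p}{\bm{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Calibrated structured sampling]{Calibrated structured sampling of smooth graph signals with an optimal number of groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

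\begin{document}

\begin{abstract}
We study the sampling of $k$-bandlimited graph signals by independent draws of pre-defined groups of nodes. Puy and P\'erez proved that $O(\nu^2\delta^{-2}\log(k/\xi))$ draws give a restricted isometry with constant $\delta$ and failure probability $\xi$, where $\nu^2\in[1,k]$ is the smallest squared group coherence. We show that
\[
O\left(\frac{\nu^2}{\delta^2}\log\Big(2+\frac{k\delta^2}{\nu^2}\Big)+\frac{\nu^2}{\delta}\log\frac{k}{\xi}\right)
\]
draws suffice if, after the draw, each weight is multiplied by a factor between $1/2$ and $3/2$. The factors solve a convex problem that does not involve the signal. The result holds for all graphs and for groups of any size. We also prove a matching worst-case lower bound, valid for every sampling distribution and every choice of weights, when $k^{-1/2}\le\delta\le1/20$.
\end{abstract}

\maketitle

\section{Introduction}

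Signals on graphs are often measured region by region: a user labels a whole superpixel, or sensors are installed on a whole site. The cost is then the number of regions visited. Drawing the regions independently is attractive, because the draws need no coordination and a sample can be extended at any time. We ask how many draws are needed to preserve the norm of every smooth signal to a given accuracy.

Random sampling of $k$-bandlimited signals was analysed for single nodes by Puy \emph{et al.}~\cite{PTGV}. Puy and P\'erez~\cite{PP} extended it to groups, in the spirit of block sampling in compressed sensing~\cite{BBW}. Their main theorem asks for $3\nu^2\delta^{-2}\log(2k/\xi)$ groups. Its strength is that the squared coherence $\nu^2$ can be far smaller than $k$. The product $\delta^{-2}\log k$ comes from the matrix Chernoff inequality~\cite{Tropp}, and it cannot be reduced in general if the weights stay equal to the inverse probabilities.

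Better bounds are known when the groups are chosen rather than drawn independently. Batson \emph{et al.}~\cite{BSS} and de Carli Silva \emph{et al.}~\cite{CHS} select $O(k/\delta^2)$ terms from a sum of positive semi-definite matrices, but this count ignores a small coherence. Ivanov \emph{et al.}~\cite{INP} showed that a logarithm cannot always be avoided for terms of high rank. Recently, Kathuria~\cite{K3} signed matrices of norm $\eps$ and rank $r$ that sum to the identity with error $O(\sqrt{\eps\log(2r)})$. This corresponds to about $\nu^2\delta^{-2}\log(2r)$ chosen groups. The Matrix Spencer conjecture was proved by Akbas and Sra~\cite{AS}, and in its sharp rectangular form by Kathuria~\cite{K1}. These theorems produce special selections, and do not describe a typical independent sample.

In this paper, we keep the independent draws of~\cite{PP} and adjust only the weights. We call this step \emph{calibration}, after the analogous practice in survey sampling~\cite{DS}.

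\subsection{Contributions}

First, we prove that calibration separates $\log(k/\xi)$ from $\delta^{-2}$, while the number of groups stays proportional to $\nu^2$ (Theorem~\ref{th:rip}). The theorem of~\cite{PP} is recovered, up to its constant, as the case where the weights barely move.

Second, we prove that the new bound is optimal up to an absolute constant, jointly in $\nu$, $k$, $\delta$ and $\xi$ (Theorem~\ref{th:lower}). Its first term is necessary even for chosen groups. Hence, once $\delta\le1/\log(2k/\xi)$, independent draws are as efficient in the worst case as any selection method.

Finally, the upper bound comes from a calibrated matrix Chernoff inequality for summands of arbitrary rank (Theorem~\ref{th:chernoff}), which does not involve graphs.

\subsection{Notations and definitions}

The graph is undirected, has $n$ nodes and has nonnegative edge weights. Its Laplacian $\ma L$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\lambda_k<\lambda_{k+1}$. The columns of $\ma U_k\in\R^{n\times k}$ are orthonormal eigenvectors for the first $k$ of them. A signal is \emph{$k$-bandlimited} if it lies in ${\rm span}(\ma U_k)$.

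We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semi-definite order. The letter $g$ denotes a standard Gaussian vector. The letter $C$ denotes a positive absolute constant that may change from line to line.

\section{Calibrated sampling of groups of nodes}

We first describe the sampling model of~\cite{PP}, and then state our two results about it.

\subsection{Drawing the groups}

The nodes are partitioned into groups $\mathcal N_1,\dots,\mathcal N_N$, and $\ma N^{(\ell)}$ is the matrix of the restriction to $\mathcal N_\ell$. Indices $\omega_1,\dots,\omega_s$ are drawn independently from a distribution $\p$ with positive entries. The sampling matrix $\ma M$ stacks $\ma N^{(\omega_1)},\dots,\ma N^{(\omega_s)}$. For $w\in\R_+^s$, let $\ma P_w$ be the block diagonal matrix with blocks $(w_j/\p_{\omega_j})^{1/2}I$. Setting $A_\ell:=(\ma N^{(\ell)}\ma U_k)^\T\ma N^{(\ell)}\ma U_k$, we have
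\[
\sum_{\ell=1}^NA_\ell=I\qquad\text{and}\qquad
\frac1s\,\ma U_k^\T\ma M^\T\ma P_w^2\ma M\ma U_k=\frac1s\sum_{j=1}^s\frac{w_j}{\p_{\omega_j}}A_{\omega_j}.
\]
The weights used in~\cite{PP} correspond to $w=(1,\dots,1)$.

\subsection{Two coherences}

We use both coherences introduced in~\cite{PP}:
\[
\nu_{\p}^2:=\max_\ell\frac{\|A_\ell\|}{\p_\ell},\qquad\bar\nu_{\p}^2:=\max_\ell\frac{\tr A_\ell}{\p_\ell}.
\]
The first is minimised by $\p^*_\ell\propto\|A_\ell\|$, with value $\nu_*^2:=\sum_\ell\|A_\ell\|\in[1,k]$. The second is minimised by $\bm q^*_\ell=\tr A_\ell/k$, with value $k$. Groups with $A_\ell=0$ may be discarded. The ratio $\bar\nu_{\p}^2/\nu_{\p}^2$ is an effective rank. It is at least $1$, and it exceeds neither $k$ nor the size of the largest group.

\subsection{Stable embedding after calibration}

\begin{definition}[Calibrated weights]
The vector $w$ is calibrated with tolerance $\eta\in(0,1]$ if it solves
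\begin{equation}\label{eq:sdp}
\min_{w\in[1-\eta,1+\eta]^s}\ \Big\|\frac1s\sum_{j=1}^s\frac{w_j}{\p_{\omega_j}}A_{\omega_j}-I\Big\|.
\end{equation}
\end{definition}

Problem~\eqref{eq:sdp} is a semi-definite program that involves only the sampled rows of $\ma U_k$. Our main result is the following.

\begin{theorem}[Restricted isometry property with calibration]\label{th:rip}
Let $\delta,\xi\in(0,1)$, let $\ma M$ be drawn from any distribution $\p$, and let $w$ be calibrated with tolerance $\eta\in(0,1]$. With probability at least $1-\xi$,
\begin{equation}\label{eq:rip}
(1-\delta)|x|^2\le\frac1s|\ma P_w\ma Mx|^2\le(1+\delta)|x|^2\quad\text{for all }x\in{\rm span}(\ma U_k),
\end{equation}
provided that
\begin{equation}\label{eq:cond}
s\ge C\,\nu_{\p}^2\left[\frac1{\delta^2}\log\Big(2+\frac{\delta^2\bar\nu_{\p}^2}{\eta^2\nu_{\p}^2}\Big)+\frac1{\eta\delta}\log\frac{2k}{\xi}\right].
\end{equation}
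\end{theorem}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

Both coherences appear in \eqref{eq:cond}, so we mix the two optimal distributions.

\begin{corollary}\label{cor}
For $\p=(\p^*+\bm q^*)/2$ and $\eta=1/2$, property \eqref{eq:rip} holds with probability at least $1-\xi$ provided that
\begin{equation}\label{eq:opt}
s\ge C\,\nu_*^2\left[\frac1{\delta^2}\log\Big(2+\frac{k\delta^2}{\nu_*^2}\Big)+\frac1\delta\log\frac{2k}\xi\right].
\end{equation}
\end{corollary}
\begin{proof}
We have $\nu_{\p}^2\le2\nu_*^2$ and $\bar\nu_{\p}^2\le2k$, and $t\log(2+a/t)$ increases with $t$ and with $a$.
\end{proof}

Let us compare these statements with the condition $s\ge3\nu_{\p}^2\delta^{-2}\log(2k/\xi)$ of~\cite{PP}.
\begin{itemize}
\item For $\eta\ge\delta$, \eqref{eq:cond} is never more demanding, up to the constant. For $\eta=\delta\le1/2$, resetting all $w_j$ to $1$ changes the isometry constant by $O(\delta)$, which gives back the earlier theorem.
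\item If $\nu_*^2\ge k\delta^2$ and $\delta\le1/\log(2k/\xi)$, then $O(\nu_*^2/\delta^2)$ draws suffice and no logarithm remains. For example, take $\nu_*^2=k^{1/2}$, $\delta=k^{-1/4}$ and $\xi=1/k$. We need $O(k)$ groups, against $O(k\log k)$ in~\cite{PP} and $O(k^{3/2})$ in~\cite{CHS}. Some $A_\ell$ has rank at least $k^{1/2}$ here, so the rate of~\cite{K3} also gives $O(k\log k)$.
\item Calibration hardly affects the sensitivity to noise, as $|\ma P_wz|\le\sqrt{1+\eta}\,|\ma P_{(1,\dots,1)}z|$ for all $z$.
\end{itemize}

\subsection{A matching lower bound}

\begin{theorem}\label{th:lower}
Let $\delta\in(0,1/20]$ and $\xi\in(0,1/2]$. Let $k,K$ be integers with $k\ge\delta^{-2}$ and $1\le K\le k/4$. There are a connected weighted graph, equipped with its combinatorial Laplacian, and a partition with $\nu_*^2\le4K$ for which the following holds. If, for some $\p$, weights $w\in\R_+^s$ satisfying \eqref{eq:rip} exist with probability at least $1-\xi$, then
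\[
s\ge\frac KC\left[\frac1{\delta^2}\log\Big(2+\frac{k\delta^2}{K}\Big)+\frac1\delta\log\frac{2k}\xi\right].
\]
There is also such a graph and partition on which every weighted selection of groups satisfying \eqref{eq:rip}, random or not, contains at least $C^{-1}K\delta^{-2}\log(2+k\delta^2/K)$ groups.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus neither a better distribution nor unrestricted weights can improve the order of \eqref{eq:opt}.

\section{Calibrated sums of random matrices}

In this section and in Appendices~\ref{app:rip}--\ref{app:clip}, there is no graph and $n$ counts matrices.

\begin{theorem}\label{th:chernoff}
Let $B_1,\dots,B_n$ be independent random positive semi-definite $d\times d$ matrices with $\sum_i\E B_i\preceq I$. Suppose that $\|B_i\|\le\eps$ and $\tr B_i\le r\eps$ almost surely, and that $\eps\log(2d)\le1$. For all $\eta\in(0,1]$,
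\begin{equation}\label{eq:chernoff}
\E\min_{w\in[1-\eta,1+\eta]^n}\Big\|\sum_iw_iB_i-\sum_i\E B_i\Big\|\le C\left[\sqrt{\eps\log\Big(2+\frac{r\eps}{\eta^2}\Big)}+\frac{\eps\log(2d)}\eta\right].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

Symmetrisation reduces this theorem to a question about Gaussian series. For fixed matrices $B_i$, write
\[
B(z):=\sum_iz_iB_i,\qquad\err_\eta(z):=\min_{u\in[-\eta,\eta]^n}\|B(z-u)\|.
\]
We bound $\E\err_\eta(g)$ in two steps. The first builds a correction whose entries are small on average.

\begin{proposition}\label{pr:lip}
Let $B_1,\dots,B_n$ be symmetric matrices with $\sum_iB_i^2\preceq\sigma^2I$ and $\|B_i\|_F\le f$, and let $\sigma,\kappa>0$. There is a smooth, odd, $1$-Lipschitz map $y:\R^n\to\R^n$ such that $\E y_i(g)^2\le\kappa^2$ for all $i$, and
\[
\|B(z-y(z))\|\le C\sigma\sqrt{\log\Big(2+\frac{f^2}{\kappa^2\sigma^2}\Big)}\quad\text{for all }z\in\R^n.
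\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

Reis and Rothvoss~\cite{RR} bounded the Euclidean distance from $g$ to a spectral norm ball. We need to control each coordinate. From Akbas and Sra~\cite{AS}, and from the exposition of Bansal and Kook~\cite{BK}, we borrow the reweighted logarithmic barrier, its curvature computation and the way to bound an averaged resolvent. The Gaussian estimate of~\cite{AS} has a squared logarithm where we need a square root. To obtain it, we cut $g$ into blocks and constrain all their signed partial sums, with a barrier that moves at each block as in~\cite{BSS}. We combine this with a dimension-free moment bound (Lemma~\ref{le:words}).

The second step makes every entry of the correction bounded.

\begin{proposition}\label{pr:clip}
Let $B_1,\dots,B_n\succeq0$ be fixed $d\times d$ matrices with $\sum_iB_i\preceq I$, $\|B_i\|\le\eps$ and $\tr B_i\le r\eps$. For all $\eta\in(0,1]$, $\E\err_\eta(g)$ is bounded by the right hand side of \eqref{eq:chernoff}.
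\end{proposition}
\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

We truncate the correction and correct the excess again, as is done for Kashin representations~\cite{LV}. Losing a constant in each round would spoil the second term of \eqref{eq:chernoff}. We avoid this by truncating along a Brownian path.

\section{Discussion and Conclusion}

We determined, up to a constant, the worst-case number of independently drawn groups that embed the $k$-bandlimited signals when the weights may depend on the draw. At high accuracy, the factor $\log k$ in~\cite{PP} can be replaced by $\log(2+k\delta^2/\nu_*^2)$, and by nothing of smaller order.

The result has three limitations. The gain disappears when $\delta$ is a constant, as Theorem~\ref{th:lower} shows it must. The constants given by our proof are large, and we have not tested the method numerically. Finally, \eqref{eq:sdp} uses the sampled rows of $\ma U_k$. For very large graphs, it would be useful to solve it with the fast filtering techniques that~\cite{PP} uses to estimate $\p^*$ and $\bm q^*$.

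\appendix

\section{Proof of Theorems \ref{th:rip} and \ref{th:chernoff}}\label{app:rip}

\begin{proof}[Proof of Theorem~\ref{th:chernoff}]
We symmetrise with an offset, as in~\cite{LRS}. Let $\Delta$ be the minimum in \eqref{eq:chernoff}. Let $W$ range over the symmetric matrices of nuclear norm at most $1$. Set $f_i:=\tr(WB_i)$ and $\varphi(t):=t-\eta|t|/2$. By the minimax theorem,
\[
\Delta=\sup_W\sum_i\big(f_i-\E f_i-\eta|f_i|\big)=\sup_W\sum_i\Big(\varphi(f_i)-\E\varphi(f_i)-\frac\eta2\big(|f_i|+\E|f_i|\big)\Big).
\]
By Jensen's inequality, replacing the expectations with independent copies $B_i'$ can only increase $\E\Delta$. The offset $|f_i|+|f_i'|$ is unchanged when $B_i$ and $B_i'$ are exchanged. Hence, with independent uniform signs $\chi_i$,
\[
\E\Delta\le2\,\E\sup_W\sum_i\Big(\chi_i\varphi(f_i)-\frac\eta2|f_i|\Big).
\]
The function $\varphi$ is $L$-Lipschitz for $L:=2\sqrt{2/\pi}\ge3/2$. For any bounded function $a$ of $W$,
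\begin{align*}
2\,\E_{\chi_i}\sup_W\big(a+\chi_i\varphi(f_i)\big)&\le\sup_{W,W'}\big(a(W)+a(W')+L|f_i(W)-f_i(W')|\big)\\
&=2\,\E_{\chi_i}\sup_W(a+L\chi_if_i).
\end{align*}
We can therefore replace $\varphi(f_i)$ with $Lf_i$, one index at a time. Taking $\chi_i={\rm sign}(g_i)$, we have $L\chi_i=\E[2g_i\mid\chi]$. Jensen's inequality and the minimax theorem give
\[
\E\Delta\le2\,\E\sup_W\sum_i\Big(2g_if_i-\frac\eta2|f_i|\Big)=4\,\E\err_{\eta/4}(g).
\]
Condition on the $B_i$ and apply Proposition~\ref{pr:clip} to the matrices $B_i/b$, where $b:=\max\{1,\|\sum_iB_i\|\}$. This gives \eqref{eq:chernoff} with an extra factor $\E b$. The expectation form of the matrix Chernoff inequality~\cite[Theorem 5.1.1]{Tropp} states that $\E\|\sum_iB_i\|\le({\rm e}-1)\|\sum_i\E B_i\|+\eps\log d$. Thus $\E b\le4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rip}]
Property \eqref{eq:rip} says that the value of \eqref{eq:sdp} is at most $\delta$. Let $\xi'$ be the probability that it fails. Consider $m:=\lceil1/\xi\rceil$ independent samples of size $s$. Place the matrices $A_{\omega_j}/(s\p_{\omega_j})$ of the $a$-th sample in the $a$-th diagonal block of a matrix of size $d:=km$. The minimum in \eqref{eq:chernoff} for these $ms$ matrices is the largest of the $m$ values of \eqref{eq:sdp}.

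We take $\eps=\nu_{\p}^2/s$ and $r=\bar\nu_{\p}^2/\nu_{\p}^2$, and note that $\log(2d)\le2\log(2k/\xi)$. If the constant in \eqref{eq:cond} is large enough, then $\eps\le\delta^2$, $\eps\log(2d)\le1$, and the right hand side of \eqref{eq:chernoff} is at most $\delta/2$. Markov's inequality yields $(1-\xi')^m\ge1/2$. Hence $\xi'\le(\log2)/m\le\xi$.
\end{proof}

\section{Proof of Proposition \ref{pr:lip}}\label{app:lip}

We rely on the following convex-domain form of an inequality of Cordero-Erausquin~\cite{CE}.

\begin{lemma}[Lemma 2.3, \cite{AS}]\label{le:poincare}
Let $W$ be a smooth, integrable, positive definite matrix function on a nonempty open convex subset of $\R^n$. Set $\Theta_{ij}(W):=(\partial_iW)W^{-1}(\partial_jW)-\partial_{ij}W$. Suppose that, for some $\lambda>0$, $\sum_{i,j}z_i^\T\Theta_{ij}(W)z_j\ge\lambda\sum_iz_i^\T Wz_i$ at every point and for all vectors $z_1,\dots,z_n$. Then every $C^1$ vector function $F$ with $\int F^\T WF<\infty$ satisfies
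\[
\min_u\int(F-u)^\T W(F-u)\le\frac1\lambda\int\sum_i(\partial_iF)^\T W\,\partial_iF .
\]
The minimum is over constant vectors and is attained at $u=(\int W)^{-1}\int WF$.
\end{lemma}

We also use three standard facts.
\begin{enumerate}
\item[(F1)] A probability measure with a log-concave density with respect to the standard Gaussian measure is the image of the latter by a $1$-Lipschitz map~\cite{Caf}. In particular, its covariance is $\preceq I$.
\item[(F2)] If the $D_i$ are symmetric and $\|J\|\le1$, then $\sum_l(\sum_iJ_{il}D_i)^2\preceq\sum_iD_i^2$.
\item[(F3)] In an eigenbasis of $X$, with eigenvalues $t_a$, the second derivative of $\tr\phi(X)$ in a symmetric direction $D$ is $\sum_{a,b}\phi'[t_a,t_b]D_{ab}^2$. Square brackets denote a divided difference.
\end{enumerate}

\textbf{[Construction of a measure].} Let $q:=\lceil\log_2(2+2f^2/(\kappa\sigma)^2)\rceil$, and let $c\le1/20$ be a small absolute constant, fixed below. We multiply all $B_i$ by $c/(q\sigma)$, so that
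\[
\sum_iB_i^2\preceq(c/q)^2I,\qquad\|B_i\|_F\le f_0:=\frac{cf}{q\sigma}.
\]
Write $x=(x^1,\dots,x^q)\in(\R^n)^q$. For $1\le t\le q$ and $e\in\{-1,1\}^t$, define
\[
X_e(x):=\frac{B(e_1x^1+\dots+e_tx^t)}{1+t/q}.
\]
There are fewer than $2^{q+1}$ sign patterns $e$. Let $\D$ be the open convex set on which $\|X_e\|<1$ for all of them. Define an even convex function $\phi$ on $(-1,1)$ by $\phi(0)=0$ and
\[
\phi'(a):=2\theta a+\alpha\psi(a),\qquad\psi(a):=\frac{a^{2q+1}}{1-a^2},\qquad\theta:=16^{-q},\qquad\alpha:=\frac{40\cdot4^q}\theta.
\]
Set $\Phi:=\sum_e\tr\phi(X_e)$. Let $\mu$ be the probability measure on $\D$ with density proportional to $\exp(-\Phi(x)-|x|^2/2)$. The function $\Phi$ is convex, and $\mu$ is invariant under a change of sign of any single block.

The function $\exp(-\Phi)$ equals $\prod_e\det(I-X_e^2)^{\alpha/2}$ times the exponential of a polynomial in the $X_e$. Extended by zero outside $\D$, it is $C^2$ with bounded derivatives. It remains bounded and continuous after multiplication by $\|(I-X_e)^{-1}\|^2$. This justifies the integrations by parts and the continuity argument below.

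Let $\psi_0(a):=a/(1-a^2)$, so that
\[
\psi_0[a,b]=\frac{1+ab}{(1-a^2)(1-b^2)}=\frac12\Big(\frac1{(1-a)(1-b)}+\frac1{(1+a)(1+b)}\Big).
\]
For $|b|\le|a|<1$, we have
\begin{equation}\label{eq:dd}
\tfrac12a^{2q}\,\psi_0[a,b]\le\psi[a,b]\le(2q+1)a^{2q}\,\psi_0[a,b].
\end{equation}
Indeed, we may assume $a>0$. If $b\ge0$, then $\psi[a,b]=a^{2q}\psi_0[a,b]+\psi_0(b)(a^{2q}-b^{2q})/(a-b)$, and the last term lies between $0$ and $2qa^{2q}/(1-b^2)$. If $b<0$, then $\psi(a)-\psi(b)$ lies between $a^{2q}\psi_0(a)$ and $a^{2q}(\psi_0(a)-\psi_0(b))$, and $\psi_0(a)\ge|\psi_0(b)|$.

Until the last step, we fix a pattern $e$ of length $t$ and write $X:=X_e$ and $R:=(I-X)^{-1}$. We denote by $\nabla_t$ the gradient in the block $x^t$ and by $\|\cdot\|_\mu$ the norm of $L^2(\mu)$. For $F$ with values in $\R^d\otimes\R^d\otimes\R^m$, we set
\[
\|F\|_e^2:=\E_\mu\langle F,(R\otimes R\otimes I)F\rangle.
\]
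Our aim is to show that $\|X^qB_i\|_e$ is exponentially small in $q$.

\textbf{[Moments without weight].} A \emph{word of length $m$} is a function $E_m\bm XE_{m-1}\cdots E_1\bm Xv$. Here each $\bm X$ is $X\otimes I$, with an identity of any size, each $E_i$ is a constant matrix of norm at most $1$, and $v$ is a constant vector with $|v|\le1$.

Differentiating one factor $\bm X$ replaces it with the constant map $u\mapsto((\partial_iX\otimes I)u)_i$ and tensorises the later factors with an identity. This map has norm at most $c/\sqrt q$ for the full gradient, and at most $c/q$ for $\nabla_t$. Therefore, the gradient of a word of length $m$ is $c/\sqrt q$ times a sum of $m$ words of length $m-1$. The same holds for $\nabla_t$ with the factor $c/q$.

\begin{lemma}\label{le:words}
Every word $F$ of length $m\le q$ satisfies $\|F\|_\mu\le(\sqrt2c)^m$.
\end{lemma}
\begin{proof}
By (F1), we can write $x$ as a $1$-Lipschitz function of $g$. Let $\widehat D_l(g):=(\partial X/\partial g_l)\otimes I$. By (F2), $\sum_l\widehat D_l^2\preceq(c^2/q)I$. Let $g_u:=ug+\sqrt{1-u^2}g'$, with $g'$ an independent copy of $g$. We apply the Gaussian identity ${\rm Cov}(a(g),b(g))=\int_0^1\E\langle\nabla a(g_u),\nabla b(g)\rangle\,du$ to the entries of $X$, which are centred. For vector polynomials $F,G$ in $x$, it gives
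\[
\E_\mu\langle G,\bm XF\rangle=\int_0^1\E\sum_l\Big(\langle\partial_{g_l}G,\widehat D_l(g_u)F\rangle+\langle\widehat D_l(g_u)G,\partial_{g_l}F\rangle\Big)du.
\]
Gradients in $g$ are no larger than gradients in $x$. By the Cauchy--Schwarz inequality,
\[
\E_\mu\langle G,\bm XF\rangle\le\frac c{\sqrt q}\big(\|\nabla G\|_\mu\|F\|_\mu+\|G\|_\mu\|\nabla F\|_\mu\big).
\]
Let $a_m\le1$ be the supremum of $\|\cdot\|_\mu$ over the words of length $m$. Taking $F$ of length $m-1$ and $G=\bm XF$, we obtain
\[
a_m^2\le\frac{c^2}q\big(m\,a_{m-1}^2+(m-1)\,a_ma_{m-2}\big).
\]
If the claim holds for lengths below $m\le q$, then $b:=a_m/(\sqrt2c)^m$ satisfies $b^2\le(1+b)/2$. Hence $b\le1$.
\end{proof}

\textbf{[Removing the weight].} The next lemma is the reason for introducing the blocks.

\begin{lemma}\label{le:weight}
Every polynomial $F$ satisfies $\|F\|_e\le3q\|F\|_\mu+6\|\nabla_tF\|_e$.
\end{lemma}
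\begin{proof}
By Minkowski's inequality, it is enough to prove this conditionally on all blocks other than $x^t$. In this proof, expectations and derivatives refer to $x^t$ only. Its conditional density $\exp(-V)$ is even and lives on a symmetric open convex set. Moreover, $\nabla^2V\succeq I+\nabla^2\tr\phi(X)$.

\emph{[Curvature].} We show that $W:=\exp(-V)\,R\otimes R$ satisfies the hypothesis of Lemma~\ref{le:poincare} with $\lambda=1/2$. Let $D_i:=\partial_iX$. Differentiation gives $\Theta_{ij}(R)=-RD_jRD_iR$ and
\[
\exp(V)\,\Theta_{ij}(W)=(\partial_{ij}V)\,R\otimes R+\Theta_{ij}(R)\otimes R+R\otimes\Theta_{ij}(R).
\]
Set $\zeta_i:=(R\otimes R)^{1/2}z_i$, $|\zeta|^2:=\sum_i|\zeta_i|^2$ and $G_i:=R^{1/2}D_iR^{1/2}$. For families $P,P'$ of symmetric matrices acting on one given tensor factor, define
\[
\mathfrak s(P,P'):=\sum_{i,j}\langle P_j\zeta_i,P'_i\zeta_j\rangle,\qquad
\mathfrak g(P)^2:=\sum_{a,b}\Big|\sum_i(P_i)_{ab}\zeta_i\Big|^2.
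\]
Each of the two terms containing $\Theta_{ij}(R)$ contributes $-\mathfrak s(G,G)$, on its own factor, to the quadratic form. In coordinates, with $\gamma$ indexing the other factor,
\[
\mathfrak s(P,P')=\sum_{a,b,b',\gamma}\Big(\sum_j(P_j)_{ab}(\zeta_j)_{b'\gamma}\Big)\Big(\sum_i(P'_i)_{ab'}(\zeta_i)_{b\gamma}\Big)\le\mathfrak g(P)\,\mathfrak g(P').
\]
We work in an eigenbasis of $X$. Let $\Pi$ be the projector on the eigenvalues at most $1/2$, and split $G_i=G_i'+G_i''$ with $G_i':=\Pi G_i\Pi$. As $\|\Pi R\|\le2$, we have $\mathfrak g(G')\le2\mathfrak g(D)$ and $\mathfrak s(G',G')\le\sum_{i,j}|G_j'\zeta_i|^2\le4c^2|\zeta|^2$. Therefore,
\[
\mathfrak s(G,G)\le4c^2|\zeta|^2+4\,\mathfrak g(D)\mathfrak g(G'')+\mathfrak g(G'')^2\le4c^2|\zeta|^2+\theta\,\mathfrak g(D)^2+\frac5\theta\,\mathfrak g(G'')^2.
\]
On the other hand, $\phi'[a,b]\ge2\theta$ always. If $\max\{a,b\}>1/2$, then \eqref{eq:dd} gives $\phi'[a,b]\ge2\theta+10/(\theta(1-a)(1-b))$. By (F3),
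\[
\sum_{i,j}(\partial_{ij}V)\langle\zeta_i,\zeta_j\rangle\ge|\zeta|^2+2\theta\,\mathfrak g(D)^2+\frac{10}\theta\,\mathfrak g(G'')^2.
\]
The whole form is thus at least $(1-8c^2)|\zeta|^2\ge|\zeta|^2/2$, as required.

\emph{[Mean of the weight].} Let $H_0$ be the value of $I-X$ at $x^t=0$. If $t=1$, then $H_0=I$. Otherwise, the constraint for the pattern $(e_1,\dots,e_{t-1})$ gives
\[
H_0\succeq\Big(1-\frac{q+t-1}{q+t}\Big)I\succeq\frac1{2q}I.
\]
Set $\widetilde D_i:=H_0^{-1/2}D_iH_0^{-1/2}$, $\widetilde X:=\sum_ix^t_i\widetilde D_i$ and $H:=I-\widetilde X$. Then $I-X=H_0^{1/2}HH_0^{1/2}$ and $\sum_i\widetilde D_i^2\preceq4c^2I$. The domain is symmetric, so $0\prec H\prec2I$. The weight $K:=H^{-1}\otimes H^{-1}$ differs from $R\otimes R$ by a constant congruence. With $\|F\|_K^2:=\E\langle F,KF\rangle$, Lemma~\ref{le:poincare} yields
\begin{equation}\label{eq:poin}
\min_u\|F-u\|_K^2\le2\|\nabla_tF\|_K^2.
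\end{equation}

We claim that $\tau:=\|\E K\|\le2$. Apply \eqref{eq:poin} to $F=(H\otimes H)v$, where $v$ is a unit top eigenvector of $\E K$. The left hand side equals $\langle v,\E[H\otimes H]v\rangle-1/\tau$. We have $\E\widetilde X=0$, and $\E\widetilde X^2\preceq4c^2I$ by (F1) and (F2). As $-2\widetilde X\otimes\widetilde X\preceq\widetilde X^2\otimes I+I\otimes\widetilde X^2$, this side is at least $1-4c^2-1/\tau$.

Next, $\partial_iF=-(\widetilde D_i\otimes H+H\otimes\widetilde D_i)v$, and $\sum_i\E[\widetilde D_iH^{-1}\widetilde D_i\otimes H]\preceq8c^2\|\E H^{-1}\|I$. So the right hand side is at most $64c^2\|\E H^{-1}\|$. Testing $\E K$ on vectors $u\otimes u$ shows that $\|\E H^{-1}\|\le\sqrt\tau$. Hence
\[
1-4c^2-1/\tau\le64c^2\sqrt\tau,
\]
which excludes $\tau=2$, since $c\le1/20$. Now replace $x^t$ with $bx^t$, $b\in[0,1]$, everywhere except in the Gaussian factor of the density. All the above estimates remain valid, $\tau$ is continuous in $b$, and $\tau=1$ at $b=0$. This proves the claim.

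\emph{[Conclusion].} Let $\widetilde F:=(H_0\otimes H_0)^{-1/2}F$, so that $\|F\|_e=\|\widetilde F\|_K$ and $|\widetilde F|\le2q|F|$. Let $u$ be the minimiser in \eqref{eq:poin} for $\widetilde F$, treating each coordinate of $\R^m$ separately. As $\tau\le2$ and $K\succeq I/4$,
\[
\|u\|_K\le\sqrt2\,|u|\le\sqrt2\big(\|\widetilde F\|_\mu+2\|\widetilde F-u\|_K\big).
\]
Thus $\|F\|_e\le2\sqrt2\,q\|F\|_\mu+(1+2\sqrt2)\sqrt2\,\|\nabla_tF\|_e$, which implies the lemma.
\end{proof}

\textbf{[Finishing the proof].} View $F=X^qB_i$ as a vector of $\R^d\otimes\R^d$. It is $f_0$ times a word of length $q$. By the rule for differentiating words and Lemma~\ref{le:words}, $\|\nabla_t^jF\|_\mu\le f_0\,c^j(\sqrt2c)^{q-j}$ for $j\le q$, and $\nabla_t^{q+1}F=0$. Iterating Lemma~\ref{le:weight} gives
\[
\|X_e^qB_i\|_e\le3q\sum_{j=0}^q6^j\|\nabla_t^jF\|_\mu\le3q(q+1)(6c)^qf_0.
\]
Let $\partial$ be the derivative in one variable $x^a_i$. By (F3) and \eqref{eq:dd},
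\[
\E_\mu\partial^2\tr\phi(X_e)\le2\theta f_0^2+\alpha(2q+1)\big(\|X_e^qB_i\|_e^2+\|X_{-e}^qB_i\|_{-e}^2\big).
\]
Summing over $e$ yields $\E_\mu\partial^2\Phi\le(4\cdot8^{-q}+(Cc^2)^q)f_0^2$, where $C$ does not depend on $c$. We fix $c$ so that $Cc^2\le1/2$. Integration by parts gives $\E_\mu[(\partial\Phi+x_i^a)\partial\Phi]=\E_\mu\partial^2\Phi$ and $\E_\mu[x_i^a\partial\Phi]=1-\E_\mu(x_i^a)^2$. The latter is nonnegative by (F1). Hence
\begin{equation}\label{eq:fisher}
\E_\mu(\partial\Phi)^2\le2^{1-q}f_0^2.
\end{equation}

Let $x\sim\mu$, and let $\bar g$ be an independent standard Gaussian vector of $\R^{nq}$. Set $b(z):=\E[x\mid x+\bar g=z]$ and $\hat y(z):=z-2b(z)$. The conditional law of $x$ has density proportional to $\exp(-\Phi(x)-|x|^2+\langle z,x\rangle)$ on $\D$. So $b(z)\in\D$, and integration by parts shows that $\hat y(z)=\E[\nabla\Phi(x)\mid x+\bar g=z]$. The Jacobian of $b$ is the conditional covariance, which lies between $0$ and $I$ by (F1). Thus $\hat y$ is smooth, odd and $1$-Lipschitz. Moreover,
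\[
\bar g-\hat y(x+\bar g)=2b(x+\bar g)-x\in3\D.
\]
Let $Ux:=q^{-1/2}\sum_ax^a$, so that $UU^\T=I$. We define
\[
y(z):=\E\big[U\hat y(x+\bar g)\mid U\bar g=z\big]=\E\,U\hat y\big(x+U^\T z+(I-U^\T U)\bar g\big).
\]
This map is smooth, odd and $1$-Lipschitz. Jensen's inequality and \eqref{eq:fisher} give
\[
\E y_i(g)^2\le\E_\mu(U\nabla\Phi)_i^2\le q\,2^{1-q}f_0^2\le\kappa^2.
\]
The constraint for $e=(1,\dots,1)$ gives $\|B(Ux')\|\le2/\sqrt q$ for all $x'\in\D$. Therefore $\|B(z-y(z))\|\le6/\sqrt q$. Undoing the normalisation turns this bound into $6\sigma\sqrt q/c$. \qed

\section{Proof of Proposition \ref{pr:clip}}\label{app:clip}

We write $\Lambda:=\log(2d)$ and $\Gamma:=\E\err_\eta(g)<\infty$. The function $\err_h(z)$ is convex in $z$ and nonincreasing in $h$. It also satisfies
\begin{equation}\label{eq:sub}
\err_{h+h'}(z+z')\le\err_h(z)+\err_{h'}(z'),\qquad\err_{ah}(az)=a\err_h(z)\quad(a>0).
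\end{equation}
Below, $\beta$ is a Brownian motion in $\R^n$ for a filtration $(\F_t)$, and $\E_t$ is the conditional expectation given $\F_t$. We need a standard martingale form of the matrix Khintchine inequality.

\begin{lemma}\label{le:mart}
Let $N_t=\sum_l\int_0^tH_l\,d\beta_l$, with predictable, square integrable, symmetric $d\times d$ matrices $H_l$. Let $V_t:=\int_0^t\sum_lH_l^2$. Then $\E\|N_1\|\le(2\Lambda\,\E\|V_1\|)^{1/2}$.
\end{lemma}
\begin{proof}
By (F3), the second derivative of $\tr\exp(X)$ in the direction $H$ is at most $\tr(\exp(X)H^2)$. By It\^o's formula, the two processes $\tr\exp(\pm aN_t-a^2V_t/2)$ are positive supermartingales. Hence $\E\exp(a\|N_1\|-a^2\|V_1\|/2)\le2d$. Apply Jensen's inequality and optimise over $a>0$.
\end{proof}

We say that a random vector $Z$ is \emph{$(T,m)$-staged} if
\[
Z_i=\sum_{a=1}^T\bm1_{\{i\in S_a\}}\big(\beta_i(a/T)-\beta_i((a-1)/T)\big),
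\]
where each set $S_a$ is $\F_{(a-1)/T}$-measurable and their union $S$ satisfies $\E\|\sum_{i\in S}B_i\|\le m$. The vector $g$ is $(1,1)$-staged. Since $B_i^2\preceq\eps B_i$, Lemma~\ref{le:mart} gives
\begin{equation}\label{eq:crude}
\E\|B(Z)\|\le\sqrt{2\Lambda\eps m}.
\end{equation}
The next lemma describes one round of correction and truncation.

\begin{lemma}\label{le:round}
Let $Z$ be $(T,m)$-staged, let $\kappa,h>0$, and let $T'\ge1$ be an integer. Set $m':=(4\kappa^2+16\eps\Lambda)/h^2$. There is a $(T',m')$-staged vector $Z'$ such that, for all $h'\ge0$,
\[
\E\err_{h+\eta/\sqrt{T'}+h'}(Z)\le C\sqrt{T\eps m\log\Big(2+\frac{r\eps}{\kappa^2m}\Big)}+\frac\Gamma{\sqrt{T'}}+\E\err_{h'}(Z').
\]
\end{lemma}
\begin{proof}
\emph{[Correcting].} For each $a$, apply Proposition~\ref{pr:lip} to $(B_i)_{i\in S_a}$, with $f^2=r\eps^2$ and $\sigma_a^2=\eps(m+\|\sum_{i\in S_a}B_i\|)$. Extend the resulting map $y^a$ by zero outside $S_a$. With $\Delta_a\beta$ the $a$-th increment of $\beta$, set
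\[
Y(1):=T^{-1/2}\sum_ay^a(\sqrt T\,\Delta_a\beta),\qquad Y(t):=\E_tY(1).
\]
As $\sigma_a^2\ge\eps m$ and $\E\sigma_a\le\sqrt{2\eps m}$, the triangle inequality gives
\begin{equation}\label{eq:cost}
\E\|B(Z-Y(1))\|\le C\sqrt{T\eps m\log\Big(2+\frac{r\eps}{\kappa^2m}\Big)}.
\end{equation}
The maps $y^a$ are odd, so each term of $Y(1)$ is centred given the past. The Clark--Ocone formula on the $a$-th interval gives $dY=J\,d\beta$, where $J(t)$ is the conditional expectation of the Jacobian of $y^a$. In particular, $\|J(t)\|\le1$.

\emph{[Size of the correction].} Let $Q(t):=\sum_iY_i(t)^2B_i$ and $v:=\E\|Q(1)\|<\infty$. We have $Q(t)\preceq\E_tQ(1)$, so $\E\|Q(t)\|\le v$. The bound on the second moments of $y^a$ gives
\[
\E_{(a-1)/T}\,Q(a/T)-Q((a-1)/T)\preceq(\kappa^2/T)I.
\]
By the Clark--Ocone formula, $Q(a/T)-\E_{(a-1)/T}Q(a/T)$ is a stochastic integral over the $a$-th interval, with integrands
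\[
H_l(t)=2\,\E_t\sum_iY_i(a/T)\,(\partial_ly_i^a)\,B_i.
\]
Operator convexity of the square and (F2) give $\sum_lH_l^2\preceq4\eps\,\E_tQ(a/T)$. Summing over $a$ and using Lemma~\ref{le:mart}, we get $v\le\kappa^2+\sqrt{8\eps\Lambda v}$. Hence $v\le2\kappa^2+8\eps\Lambda$.

\emph{[Truncating].} Let $\tau_i$ be the first time at which $|Y_i|=h$, or $1$ if there is none. It\^o's formula gives $Y_i(\tau_i)^2\le Y_i(1)^2-2\int_{\tau_i}^1Y_i\,dY_i$. Therefore,
\[
h^2\sum_{i:\tau_i<1}B_i\preceq Q(1)-2\sum_iB_i\int_{\tau_i}^1Y_i\,dY_i.
\]
By (F2), the last martingale has $V_1\preceq4\eps\int_0^1Q(t)\,dt$. Lemma~\ref{le:mart} yields
\begin{equation}\label{eq:mass}
\E\Big\|\sum_{i:\tau_i<1}B_i\Big\|\le\frac{v+\sqrt{8\eps\Lambda v}}{h^2}\le m'.
\end{equation}

\emph{[Making the excess Gaussian].} Enlarge the filtration with an independent Brownian motion $\beta''$. By L\'evy's theorem, $\beta':=Y+\int(I-JJ^\T)^{1/2}d\beta''$ is a Brownian motion. Set $\bar\tau_i:=\lceil T'\tau_i\rceil/T'$ and
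\[
Z_i':=\beta_i'(1)-\beta_i'(\bar\tau_i),\qquad Z_i'':=\beta_i'(\bar\tau_i)-\beta_i'(\tau_i).
\]
By \eqref{eq:mass}, $Z'$ is $(T',m')$-staged, with sets $\{i:\tau_i\le(a-1)/T'\}$. The integrals against $\beta''$ are centred given the original $\F_1$. Thus
\[
Y(1)=(Y_i(\tau_i))_i+\E[Z''\mid\F_1]+\E[Z'\mid\F_1],
\]
and the first vector lies in $[-h,h]^n$. In view of \eqref{eq:sub}, \eqref{eq:cost} and Jensen's inequality, it remains to show that $\E\err_{\eta/\sqrt{T'}}(Z'')\le\Gamma/\sqrt{T'}$.

The $Z_i''$ are the final values of orthogonal martingales with brackets $b_i:=\bar\tau_i-\tau_i\le1/T'$. So $\E\exp({\rm i}\langle u,Z''\rangle+\frac12\sum_iu_i^2b_i)=1$ for all $u\in\R^n$. With a new independent $g$, the vector $(Z_i''+\sqrt{1/T'-b_i}\,g_i)_i$ therefore has the law of $g/\sqrt{T'}$. Averaging it over the new $g$ gives back $Z''$. Jensen's inequality and \eqref{eq:sub} conclude the proof.
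\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:clip}]
If $\eps\Lambda\ge\eta^2$, then \eqref{eq:crude} gives $\Gamma\le\sqrt{2\eps\Lambda}\le\sqrt2\,\eps\Lambda/\eta$. Otherwise, let $j_*\ge0$ be the largest integer with $64^{-j_*}\ge\eps\Lambda/\eta^2$. Starting from $Z^0:=g$ and $T_0:=1$, we apply Lemma~\ref{le:round} to $Z^j$ for $j=0,\dots,j_*$, with
\[
\kappa_j:=16^{-j}\eta,\qquad h_j:=\frac\eta8\big(2^{-j}+2^{j-j_*}\big),\qquad T_{j+1}:=4^{j+2}.
\]
We have
\[
\frac{4\kappa_j^2+16\eps\Lambda}{h_j^2}\le64\big(4\cdot64^{-j}+16\cdot64^{-j_*}4^{j_*-j}\big)\le20\cdot64^{1-j}.
\]
Hence every $Z^j$ is $(T_j,m_j)$-staged with $m_j:=20\cdot64^{2-j}$. Let $L:=\log(2+r\eps/\eta^2)$. In round $j$, the first term in Lemma~\ref{le:round} is at most $C4^{-j}\sqrt{\eps(L+j)}$. By \eqref{eq:crude} and the maximality of $j_*$, the last vector satisfies $\E\err_0(Z^{j_*+1})\le C\eps\Lambda/\eta$.

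Finally, $\sum_jh_j\le\eta/2$ and $\sum_jT_{j+1}^{-1/2}\le1/2$, so the total tolerance used is at most $\eta$. Chaining the rounds gives
\[
\Gamma\le C\sqrt{\eps L}+\frac\Gamma2+C\,\frac{\eps\Lambda}\eta,
\]
and we subtract $\Gamma/2$ from both sides.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

We construct three families of positive semi-definite matrices. Each family sums to the identity in dimension at most $k-1$, and the sum of its norms is at most $2K$. We denote by $w_\ell\ge0$ the total coefficient that a weighted selection gives to the $\ell$-th matrix. It vanishes if the group is not selected.

\textbf{[From matrices to graphs].} By adding one projector if needed, we get matrices $A'_1,\dots,A'_N$ of size $k-1$ that sum to $I$. Give $2(k-1)$ nodes to each group, so that $n=2(k-1)N$. Let $V\in\R^{n\times(k-1)}$ have, on group $\ell$, the rows of $(A_\ell'/2)^{1/2}$ and their opposites. Then $V^\T V=I$ and $V^\T\bm1=0$. The matrix
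\[
\ma L:=I-\frac1n\bm1\bm1^\T-\frac1{2n}VV^\T
\]
has zero row sums and negative off-diagonal entries. It is thus the combinatorial Laplacian of a connected graph. Its eigenvalues are $0$, then $1-1/(2n)$ with multiplicity $k-1$, then $1$.

We can therefore take $\ma U_k=(\bm1/\sqrt n,V)$. This gives $A_\ell=\diag(1/N,A'_\ell)$ and $\nu_*^2\le2K+2\le4K$. Property \eqref{eq:rip} implies that the error matrix $\sum_\ell w_\ell A'_\ell-I$ has norm at most $\delta$.

\textbf{[Two families of edges].} Fix an integer $D\ge1$. Take a bipartite graph with $K$ left vertices of degree $D$ and $\max\{K,D\}$ right vertices of degree at most $D$. For instance, join the $a$-th left vertex to $D$ cyclically consecutive right vertices, starting from the $a$-th. With $e_a$ the canonical basis vectors, set
\[
A'_{ab}:=\frac{(e_a-e_b)(e_a-e_b)^\T}{2D}\ \text{ for each edge }ab,\qquad A'_0:=I-\sum_{ab}A'_{ab}\succeq0.
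\]
The norms sum to at most $K+1$. Testing the error on the constant vector gives $w_0\ge1-\delta\ge1/2$. If the edge $ab$ is not selected, the entry $(a,b)$ of the error equals $w_0/(2D)\ge1/(4D)$.

First, take $D=\lfloor1/(40\delta^2)\rfloor$. If a left vertex misses at least half of its edges, its row of the error has norm at least $(32D)^{-1/2}>\delta$. Hence every valid selection has size
\begin{equation}\label{eq:l1}
s\ge KD/2\ge K/(C\delta^2).
\end{equation}

Second, take $D=\lfloor1/(5\delta)\rfloor\ge4$. Then $1/(4D)>\delta$, so all $N':=KD$ edges must be drawn. Whatever $\p$ is, at least half of them have probability at most $2/N'$. Each of these is missed with probability at least $\exp(-4s/N')$. The numbers of draws of the groups are negatively associated~\cite{DR}, so the probability of drawing them all is at most the product of the individual probabilities. Thus
\[
\exp(-2\xi)\le1-\xi\le\exp\Big(-\frac{N'}2\exp(-4s/N')\Big),
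\]
which gives
\begin{equation}\label{eq:l2}
s\ge\frac{N'}4\log\frac{N'}{4\xi}\ge\frac K{C\delta}\log\frac K\xi.
\end{equation}
In both cases, the dimension is at most $2K+D\le k-1$.

\textbf{[A diagonal family].} Suppose that $k\delta^2\ge2K$. Set $h:=\lfloor1/(400\delta^2)\rfloor$ and $t:=\lfloor\log_2(k\delta^2/K)\rfloor$, which are both at least $1$. There is a $100h\times h$ matrix $H$ of signs such that
\[
\frac1{100h}\sum_i|(Hz)_i|\ge\frac{|z|}2\quad\text{for all }z\in\R^h.
\]
This is a classical embedding of Kashin type. Indeed, for random signs and $|z|=1$, the left hand side has mean at least $1/\sqrt2$ by Khintchine's inequality. By symmetrisation and contraction, its largest downward deviation over the sphere has mean at most $2\sqrt{h/(100h)}=1/5$.

Index the coordinates by the pairs $(i,\chi)$, with $i\le100h$ and $\chi\in\{-1,1\}^t$. For $j\le h$ and $a\le t$, set
\[
A'_{ja}:=\frac1{2ht}\diag\big(1+\chi_aH_{ij}\big),\qquad A'_0:=I-\sum_{j,a}A'_{ja}\succeq0.
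\]
The norms sum to at most $2$. Let $z_{ja}:=w_{ja}-w_0$, $z_a:=(z_{ja})_j$ and $b:=w_0-1+\sum_{j,a}z_{ja}/(2ht)$. Maximising over $\chi$ shows that the norm of the error is
\[
|b|+\frac1{2ht}\max_i\sum_a|(Hz_a)_i|\ \ge\ |b|+\frac1{4ht}\sum_a|z_a|\ \ge\ |b|+\frac{\sum_{j,a}|z_{ja}|}{4ht\sqrt h}.
\]
Suppose that this norm is at most $\delta$ and that at least half of the $w_{ja}$ vanish. If $w_0\ge1/2$, the vanishing weights give $\sum|z_{ja}|\ge ht/4$. If $w_0<1/2$, the same bound follows from $|b|\le1/4$. The error is then at least $1/(16\sqrt h)>\delta$, a contradiction.

We place $K$ copies of this family on orthogonal subspaces. The total dimension is $100hK2^t\le k/4$. Every valid selection has size
\begin{equation}\label{eq:l3}
s\ge\frac{Kht}2\ge\frac K{C\delta^2}\log\frac{k\delta^2}K.
\end{equation}

\textbf{[Finishing the proof].} The claim on arbitrary selections follows from \eqref{eq:l1} if $k\delta^2<2K$, and from \eqref{eq:l3} otherwise. Moreover,
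\[
\frac1\delta\log\frac{2k}\xi=\frac1\delta\Big(\log\frac K\xi+\log\frac{k\delta^2}K+\log\frac2{\delta^2}\Big)\le\frac1\delta\log\frac K\xi+\frac C{\delta^2}\log\Big(2+\frac{k\delta^2}K\Big).
\]
The first claim follows by choosing, among the available families, the one with the largest bound in \eqref{eq:l1}--\eqref{eq:l3}. \qed

\begin{thebibliography}{99}
\bibitem{AS} E.~Akbas and S.~Sra, ``A proof of the Matrix Spencer conjecture,'' arXiv:2608.28816, 2026.
\bibitem{BK} N.~Bansal and Y.~Kook, ``A simpler proof of the Matrix Spencer theorem,'' arXiv:2609.16100, 2026.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{BBW} J.~Bigot, C.~Boyer, and P.~Weiss, ``An analysis of block sampling strategies in compressed sensing,'' arXiv:1305.4446, 2013.
\bibitem{Caf} L.~A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, vol.~214, 2000.
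\bibitem{CHS} M.~K. de Carli Silva, N.~J.~A. Harvey, and C.~M. Sato, ``Sparse sums of positive semidefinite matrices,'' \emph{ACM Trans. Algorithms}, vol.~12, 2016.
\bibitem{CE} D.~Cordero-Erausquin, ``On matrix-valued log-concavity and related Pr\'ekopa and Brascamp--Lieb inequalities,'' \emph{Adv. Math.}, vol.~351, 2019.
\bibitem{DS} J.-C. Deville and C.-E. S\"arndal, ``Calibration estimators in survey sampling,'' \emph{J. Amer. Statist. Assoc.}, vol.~87, 1992.
\bibitem{DR} D.~Dubhashi and D.~Ranjan, ``Balls and bins: a study in negative dependence,'' \emph{Random Structures Algorithms}, vol.~13, 1998.
\bibitem{INP} G.~Ivanov, M.~Nasz\'odi, and A.~Polyanskii, ``Approximation of the average of some random matrices,'' arXiv:1909.08316, 2019.
\bibitem{K1} T.~Kathuria, ``A walk from free probability to matrix discrepancy I: Matrix Spencer,'' arXiv:2609.18914, 2026.
\bibitem{K3} T.~Kathuria, ``A walk from free probability to matrix discrepancy III: Higher rank Kadison--Singer and spectrally thin trees,'' arXiv:2609.21279, 2026.
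\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.
\bibitem{LV} Y.~Lyubarskii and R.~Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{PP} G.~Puy and P.~P\'erez, ``Structured sampling and fast reconstruction of smooth graph signals,'' arXiv:1705.02202, 2017.
\bibitem{PTGV} G.~Puy, N.~Tremblay, R.~Gribonval, and P.~Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' arXiv:1511.05118, 2015.
\bibitem{RR} V.~Reis and T.~Rothvoss, ``Linear size sparsifier and the geometry of the operator norm ball,'' in \emph{Proc. SODA}, 2020.
\bibitem{Tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
\end{thebibliography}

\end{document}
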